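# Stochastic Hard Thresholding for AUC Maximization in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We study sparse AUC maximization with $n$ examples, $d$ features and target sparsity $k_*$. The theorem of Yang, Zhou, Lei and Ying needs a relaxed sparsity quadratic in the restricted condition number. The published methods that reach linear sparsity take $nd$ times a power of the condition number. We reduce that power to a logarithm. With $\kappa$ at most the usual restricted condition number, our algorithm finds an $O(\kappa k_*)$-sparse vector within $\varepsilon$ of the best $k_*$-sparse objective value in time $O(nd\log(2\kappa)\log(1/\varepsilon))$. If $n\le d$, $\kappa k_*\log d\le n^{1-\Omega(1)}$ and $\varepsilon\ge n^{-O(1)}$, the time is $O(nd)$, which we show is optimal. Under the original hypotheses of Yang et al., the error contracts by an absolute constant factor per $O(nd)$ operations, whatever the condition number and the class imbalance, and the tolerance error contains no minibatch noise. The analysis also covers sparse least squares and logistic regression.

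## 1. Introduction

The area under the ROC curve (AUC) is a standard criterion when one class is rare. In high dimensions one also wants the scoring rule to use few features. Yang et al. [1] combined these goals by writing the pairwise square loss as a single sum and applying stochastic hard thresholding [2]. Let $\rho$ be their restricted condition number, whose numerator bounds the smoothness of every minibatch. Their main theorem gives linear convergence at relaxed sparsity of order $\rho^2k_*$. It takes order $\rho$ iterations to halve the error bound, and its tolerance error is set by the minibatch gradients at the target.

The sparsity requirement is now well understood. Order $\rho^2k_*$ also appears for batch hard thresholding [3] and its variance-reduced versions [4], [5]. Liu and Barber [6] and Axiotis and Sviridenko [7], [8] reached order $\rho k_*$. Lin, Mirrokni and Woodruff [9] proved that, under a Small-Set Expansion hypothesis, no polynomial-time algorithm can lower this exponent, even for least squares.

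The running time is less well understood. The table measures it in *passes*, meaning units of $nd$ operations, and omits constants. Here $b$ is the minibatch size, $\rho$ depends on $b$, and $\kappa\le\rho$ for every $b$.

| Method | Relaxed sparsity | Passes | Guarantee |
|---|---|---|---|
| SHT-AUC [1] | $\rho^2k_*$ | $1+(\rho b/n)\log\frac1\varepsilon$ | minibatch tolerance |
| Variance reduction [4], [5] | $\rho^2k_*$ | $(1+\rho b/n)\log\frac1\varepsilon$ | full-gradient tolerance |
| Hard thresholding [3] | $\rho^2k_*$ | $\rho\log\frac1\varepsilon$ | objective value |
| [6], [8] | $\rho k_*$ | $\rho\log\frac1\varepsilon$ | objective value |
| **This paper** | $\kappa k_*$ | $\log(2\kappa)\log\frac1\varepsilon$ | objective value |

For the Lasso, acceleration gives a square-root dependence on the condition number [10]. Multistage mirror descent [11] is fast for sparse recovery, but its bounds depend on the $\ell_\infty$ size of the sampled gradients. The nearly linear time method of [12] needs a reweighting of the rows that is a restricted isometry. We know of no earlier algorithm that attains the objective guarantee at sparsity $O(\rho k_*)$ with a subpolynomial dependence on $\rho$ in the number of passes.

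Our contributions are as follows.

- We give an algorithm, RC-SHT, whose inner iterations read one row and one column of the data. It converges linearly under a weaker hypothesis than [1, Theorem 1], at a rate per stage that is an absolute constant (Theorem 1).
- We prove that a stage costs $O(\log(2\kappa))$ passes, and $O(1)$ passes under the hypotheses of [1] (Theorem 2, Corollary 1). The reason is that restricted strong convexity of order $\kappa k_*$ forces the data matrix to be large enough to pay for a stage.
- In the regime described in the abstract, we show that the complexity of the problem is $\Theta(nd)$ (Corollary 1, Theorem 3). For Gaussian data, the time bound does not depend on the imbalance ratio (Theorem 4).

Several tools are borrowed. Row and column sampling with clipped multiplicative weights is due to Clarkson, Hazan and Woodruff [13], and sampling from a difference to Carmon et al. [14]. Our penalty is the square of the trimmed Lasso [15]. We use Maurey's sampling argument for sparsification as in [16], and to extend restricted curvature to dense vectors as in [17]. The radius update follows probabilistic trust-region methods [18].

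**Outline of the paper.** Section 2 states the problem and the algorithm. Section 3 gives the results, and Section 4 concludes. All proofs are in the Supplementary Material.

## 2. Problem Formulation and Proposed Algorithm

### 2.1 Preliminaries

We write $\|\cdot\|$ for the Euclidean norm, $\mathbf e_j$ for the coordinate vectors, and $w_\Gamma$ for $w$ with the entries outside $\Gamma$ set to zero. The operator $\mathcal H_k$ keeps $k$ entries of largest magnitude. The letter $C$ and the $O(\cdot)$ notation stand for absolute constants. Reading an entry, arithmetic, elementary functions and drawing a uniform random number have unit cost.

The examples $x_1,\dots,x_n\in\mathbb R^d$ comprise $n_+$ positives and $n_-\ge n_+$ negatives, with class means $\bar x_+$ and $\bar x_-$. The imbalance ratio is $r=n_+/n$, and $N=\min\{n,d\}$. Sparse AUC maximization is the problem

$$
\min_{\|w\|_0\le k_*}F(w),\qquad F(w)=\frac1{n_+n_-}\sum_{i\text{ positive}}\ \sum_{i'\text{ negative}}\big(1-w^\top(x_i-x_{i'})\big)^2. \tag{1}
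$$

### 2.2 Equivalent Reformulation

The following is [1, Proposition 1] in matrix form.

**Proposition 1.** *Let $A\in\mathbb R^{(n+1)\times d}$ have $i$-th row $\sqrt{2/n_\pm}\,(x_i-\bar x_\pm)^\top$, with the sign given by the label of $x_i$, and last row $\sqrt2(\bar x_+-\bar x_-)^\top$. Then $F(w)=\frac12\|Aw-\sqrt2\,\mathbf e_{n+1}\|^2$. In particular, $F(0)=1$.*

We work more generally with

$$F(w)=\varphi(Aw),\qquad L=\max_j\|A\mathbf e_j\|^2 .$$

Here $A$ is any matrix with $d$ columns and at most $n+1$ rows, and $\varphi\ge0$ is convex with $1$-Lipschitz gradient. We assume that $\varphi$ and $\nabla\varphi$ can be evaluated in time $O(n+d)$ and that $F(0)>0$. After rescaling the features, this includes logistic regression. We call $F$ *quadratic* if $\varphi(z)=\frac12\|z-z_\circ\|^2$ for some $z_\circ$.

### 2.3 The RC-SHT Algorithm

Given an integer $k\ge k_*$, the algorithm decreases

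$$
G(w)=F(w)+\frac\lambda2\sigma(w)^2,\qquad \sigma(w)=\|w-\mathcal H_{k_*}(w)\|_1,\qquad \lambda=\frac Lk .
$$

**Row sampling.** For a matrix $B$ and a vector $h$, the procedure $\mathrm{Row}(B,h)$ picks $i$ with probability $h_i^2/\|h\|^2$ and returns $\xi=(\|h\|^2/h_i)B^\top\mathbf e_i$. It returns $0$ if $h=0$. Thus

$$
\mathbb E\xi=B^\top h,\qquad \mathbb E\xi_l^2\le\|B\mathbf e_l\|^2\|h\|^2\quad\text{for every }l. \tag{2}
$$

**The local model.** Fix a point $w$, a radius $\delta>0$ and a gradient estimate $g$. Let $\Gamma$ be the $k_*$ indices kept by $\mathcal H_{k_*}(w)$, and put $\sigma=\sigma(w)$ and $R=\delta/\sqrt\lambda$. We use $2d+2$ moves $u_l$. Each has a prior weight $\pi_l$ and a number $\eta_l$ that bounds its effect on $\sigma$.

| Move $u_l$ | $\eta_l$ | $\pi_l$ |
|---|---|---|
| $\pm R\mathbf e_j$, for $j=1,\dots,d$ | $R$ if $j\notin\Gamma$, otherwise $0$ | $1/(4d)$ |
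| shrink move $-\min\{1,R/\sigma\}\,w_{\Gamma^c}$ | $-\min\{\sigma,R\}$ | $1/4$ |
| $0$ | $0$ | $1/4$ |

The shrink move is $0$ if $\sigma=0$. Write $u(p)=\sum_lp_lu_l$ and $\eta(p)=\sum_lp_l\eta_l$. Define a vector $c$, a matrix $B$ with columns $B_l$, and a function $\phi$ by

$$
c_l=\frac{\langle g,u_l\rangle+\lambda\sigma\eta_l}{\delta^2},\qquad B_l=\frac{Au_l}\delta,\qquad
\phi(z)=\frac{\varphi(Aw+\delta z)-\varphi(Aw)-\delta\langle\nabla\varphi(Aw),z\rangle}{\delta^2}.
$$

Since $\|u_l\|_1\le R$, we have $\|B_l\|\le\sqrt k$. The function $\phi$ is convex with $1$-Lipschitz gradient, $\phi(0)=0$ and $\nabla\phi(0)=0$. The model $\Psi(p)=\langle c,p\rangle+\phi(Bp)$ satisfies

$$
\delta^2\Psi(p)=F(w+u(p))-F(w)+\lambda\sigma\eta(p)+\langle g-\nabla F(w),u(p)\rangle. \tag{3}
$$

> **Algorithm 1: RC-SHT**
>
> **Input:** $k_*$, $k$ and a period $J\ge1$. Set $w_0=0$ and $\delta_0^2=F(0)$.
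>
> For stages $t=0,1,\dots$:
>
> 1. Let $t_0=J\lfloor t/J\rfloor$. If $t=t_0$, compute $g_t=\nabla F(w_t)$. Otherwise let $h=\nabla\varphi(Aw_t)-\nabla\varphi(Aw_{t_0})$. Form $\lceil8\log(10d)\rceil$ independent averages, each of $2^{14+t-t_0}k$ calls to $\mathrm{Row}(A,h)$. Let $g_t$ be $g_{t_0}$ plus their coordinatewise median.
> 2. Run Algorithm 2 on the model at $(w_t,\delta_t,g_t)$ to get $\hat p$.
> 3. If $G(w_t+u(\hat p))\le G(w_t)-\delta_t^2/64$, *accept*: set $w_{t+1}=w_t+u(\hat p)$ and $\delta_{t+1}^2=2\delta_t^2$. Otherwise set $w_{t+1}=w_t$ and $\delta_{t+1}^2=\delta_t^2/2$.
>
> **Output:** $\hat w_t=\mathcal H_{k_*}(w_t)$ or $\tilde w_t=\mathrm{Round}(w_t)$.

> **Algorithm 2: Inner loop**
>
> Set $K=400k$, $T=\lceil400K\log(8ed/k_*)\rceil$, $z_0=0$ and $\Xi_0=0$.
>
> For $t=1,\dots,T$:
>
> 1. Let $p_t$ be the distribution with $p_{t,l}\propto\pi_l\exp(-(tc_l+\Xi_{t-1,l})/K)$. Draw $l_t\sim p_t$.
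> 2. Let $h_t=\nabla\phi(z_{t-1})$. Let $\xi_t$ be $\mathrm{Row}(B,h_t)$ with entries clipped to $[-K,K]$, and set $\Xi_t=\Xi_{t-1}+\xi_t$.
> 3. Set $z_t=z_{t-1}+(B_{l_t}-z_{t-1})/(T+t)$. Leave the loop if $\|\nabla\phi(z_t)\|>1$.
>
> Let $\tau$ be the last iteration and $\bar p=(T+\tau)^{-1}\sum_{t\le\tau}\mathbf e_{l_t}$.
>
> **Return** $\hat p=2^{-i}\bar p$ for the least $i\ge1$ such that $\|\nabla\phi(2^{-i}B\bar p)\|\le1$.

**Rounding.** If $\sigma(w)=0$, then $\mathrm{Round}(w)=w$. Otherwise order the indices $j\notin\Gamma$ by increasing $\nabla_jF(w)\operatorname{sign}(w_j)$. Assign them, in this order, consecutive intervals of length $|w_j|/\sigma$ in $[0,1)$. On the interval of $j$, put $Z(y)=\sigma\operatorname{sign}(w_j)\mathbf e_j$. Set $y_0=0$, draw $y_l$ independently and uniformly from $[\frac{l-1}{2k},\frac l{2k})$ for $1\le l\le2k$, and form

$$
\tilde w=w_\Gamma+\frac1{2k}\sum_{l=0}^{2k-1}Z(y_l).
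$$

Repeat until $F(\tilde w)\le G(w)$. The result has at most $2k+k_*$ nonzero entries.

## 3. Convergence Analysis

We keep the restricted strong convexity (RSC) assumption of [1]. The column norm $L$ replaces their restricted smoothness assumption.

**Assumption 1.** *There are $\mu>0$ and an integer $s$ with $2k+k_*\le s\le d$ such that*

$$
F(w')\ge F(w)+\langle\nabla F(w),w'-w\rangle+\tfrac\mu2\|w'-w\|^2\quad\text{whenever }|\operatorname{supp}w\cup\operatorname{supp}w'|\le s .
$$

Put $\kappa=L/\mu$. The assumption and the smoothness of $\varphi$ give $\|Av\|^2\ge\mu\|v\|^2$ for $s$-sparse $v$, so $\kappa\ge1$. For problem (1), $L$ is a diagonal entry of the average of the minibatch Hessians. Hence $\kappa\le\rho$ for every choice of minibatches.

### 3.1 General Convergence Results

**Theorem 1.** *Suppose that Assumption 1 holds, together with one of the following:*

*(i) $k\ge18\kappa k_*$;*

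*(ii) $F$ is quadratic and $k\ge\max\{1,\frac35\kappa\}\,k_*$.*

*There are absolute constants $\omega\in(0,1)$ and $C$ such that, for every $k_*$-sparse $w_*$ and all $J$ and $t$,*

$$
\mathbb E\|\hat w_t-w_*\|\le4\,\omega^{t/2}\sqrt{F(0)/\mu}+\frac C\mu\big\|\mathcal H_{\lceil k/\kappa\rceil}(\nabla F(w_*))\big\|. \tag{4}
$$

*Under (i), we also have*

$$
\mathbb E\big(F(\tilde w_t)-F(w_*)\big)_+\le2\,\omega^tF(0). \tag{5}
$$

**Theorem 2.** *Under the hypotheses of Theorem 1, take $J=\max\{1,\lfloor\log_2\frac N{k\log d}\rfloor\}$. For $t\ge1$, the outputs in Theorem 1 are computed in expected time $O(nd\,(1+tP))$, where $P=\frac1J+\frac{k\log(ed/k_*)}N$. Moreover,*

$$
P\le C\Big(1+\frac ks\log\frac s{k_*}\Big)=O\Big(\log\frac{3k}{k_*}\Big),\qquad\text{and}\qquad P\le\frac C{\log\frac{2N}{k\log d}}\quad\text{if }k\log d\le N. \tag{6}
$$

**Corollary 1.** *Consider problem (1), and let $\varepsilon,\beta\in(0,\frac12]$.*

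*(a) Let Assumption 1 hold with $k=\lceil18\kappa k_*\rceil$. In expected time $O(nd\log(2\kappa)\log\frac1{\varepsilon\beta})$, RC-SHT returns a vector $\tilde w$ with at most $39\kappa k_*$ nonzero entries such that, with probability at least $1-\beta$,*

$$
F(\tilde w)\le\min_{\|w\|_0\le k_*}F(w)+\varepsilon. \tag{7}
$$

*(b) If in addition $k\log d\le N^{1-a}$ for some $a>0$, the expected time is $O\big(nd\,(1+\frac{\log(1/(\varepsilon\beta))}{a\log N})\big)$.*

*(c) Assume instead the hypotheses of [1, Theorem 1]. That is, RSC and minibatch smoothness hold at order $s=2k_0+k_*\le d$ with ratio $\rho$, where $k_0\ge k_*$ and $k_0>(\rho^2-\rho)k_*$. With $k=\max\{k_*,\lceil\frac35\kappa k_*\rceil\}$, the $k_*$-sparse vector $\hat w_t$ is computed in time $O(ndt)$ and satisfies*

$$
\mathbb E\|\hat w_t-w_*\|\le\frac{4\,\omega^{t/2}}{\sqrt\mu}+\frac C\mu\|\mathcal H_{k_*}(\nabla F(w_*))\| .
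$$

**Comparison of the tolerance errors.** The contraction factor in [1] is at least $\sqrt{1-1/\rho}$, and the step size there is $1/(\rho\mu)$. With $m$ minibatch objectives $f_{B_i}$, the tolerance error in [1] is therefore at least

$$
\frac1{\mu m}\sum_{i=1}^m\|\mathcal H_s(\nabla f_{B_i}(w_*))\|\ \ge\ \frac1\mu\|\mathcal H_s(\nabla F(w_*))\|.
$$

Up to an absolute constant, the tolerance in (c) is never larger. It contains no minibatch noise, and it counts $k_*$ coordinates in place of $s\ge\rho^2k_*$.

**Theorem 3.** *Take any data set with $\bar x_+=\bar x_-$ that satisfies Assumption 1 with ratio $\kappa$. There is a family of data sets, each satisfying Assumption 1 with the same $s$ and ratio at most $4\kappa$, with the following property. Suppose a randomized algorithm reads at most $Q$ entries and, on every member, achieves (7) for $\varepsilon=1/(16\kappa n)$ with probability at least $3/4$. Then $Q\ge nd/4$, whatever the sparsity of its output.*

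In Corollary 1(a) we have $\kappa\le s\le n+1$, so this $\varepsilon$ is inverse polynomial in $n$. For $n\le d$ and fixed $a$ and $\beta$, Corollary 1(b) then gives time $O(nd)$. Stopping the rounding after ten trials makes this a worst-case bound and adds at most $(2/3)^{10}$ to the failure probability. The upper and lower bounds thus match up to a constant.

### 3.2 Estimation of the RSC Condition and the Column Norms

**Theorem 4.** *Given the labels, let the $x_i$ be independent with laws $\mathcal N(m_\pm,\Sigma)$, where $\Sigma_{jj}\le1$, $\Sigma\succeq\nu I$ with $\nu>0$, and $\|m_+-m_-\|_\infty\le1$. Let $s\le d$ and $n\ge Cs\log(ed/s)$. With probability at least $1-e^{-n/200}-2de^{-n_+}$, objective (1) satisfies RSC of order $s$ with $\mu=\nu$, and $L\le66$.*

**Effect of the imbalance ratio.** The Gaussian model of [1] is the case $m_\pm=0$. The smoothness constant obtained there exceeds $s/r$, which suggests that imbalance slows convergence. Here $\kappa\le66/\nu$ with high probability once $n_+\ge2\log d$, so our time bounds do not involve $r$. The statistical error $\nabla F(w_*)$ can still depend on $n_+$.

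## 4. Conclusion

At sparsity linear in the condition number, sparse AUC maximization needs only logarithmically many passes. In a broad high-dimensional regime it can be solved in the time needed to read the data.

The results are theoretical. The absolute constants are very large, and we report no experiments. The method needs random access to rows and columns, and its intermediate iterates need not be $k$-sparse. With small, well-conditioned minibatches, SHT-AUC may reach its own tolerance sooner. Since Assumption 1 requires $2k+k_*\le d$, we make no claim about unconstrained least squares.

## Supplementary Material

### A. Proof of Proposition 1

Write

$$1-w^\top(x_i-x_{i'})=[1-w^\top(\bar x_+-\bar x_-)]-w^\top(x_i-\bar x_+)+w^\top(x_{i'}-\bar x_-).$$

Square and average over pairs. The cross terms vanish because the centered examples of each class sum to zero. ∎

### B. Proof of Theorem 1

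Lemmas 1 and 2 show that a good descent direction exists. Lemmas 3–5 show that a stage finds one, and Lemma 6 treats the rounding.

Fix $w_*$ and a set $S\supseteq\operatorname{supp}w_*$ of size $k_*$. Put

$$
g_*=\nabla F(w_*),\qquad \gamma=\frac{4\|\mathcal H_{\lceil k/\kappa\rceil}(g_*)\|}{\sqrt\mu},\qquad q=\frac{\kappa k_*}{2k}=\frac{\lambda k_*}{2\mu}.
$$

Under either hypothesis, $k\ge k_*$ and $q\le5/6$. For a point $w$, with $\Gamma$ and $\sigma$ as in Section 2.3, put

$$
v=w-w_*,\qquad \sigma_*=\|(w_*)_{\Gamma^c}\|_1,\qquad D^2=2\big[F(w)-F(w_*)-\langle g_*,v\rangle\big]+\lambda\sigma^2 .
$$

Convexity gives $D^2\ge\lambda\sigma^2$, and by definition

$$
G(w)-F(w_*)=\langle g_*,v\rangle+D^2/2. \tag{8}
$$

**Lemma 1.** *For every $w$:*

*(a) $\sigma_*\le\sqrt{2k_*}\,\|v\|$ and $\mu\|v\|^2\le D^2$;*

*(b) $|\langle g_*,v\rangle|\le\gamma D$;*

*(c) $\lambda\sigma\sigma_*\le\frac{71}{72}D^2$.*

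*Proof.* Let $U=(S\cup\Gamma)^c$, $\zeta=\|w_U\|_1$, $a=\|v_{S\setminus\Gamma}\|_1$ and $b=\|w_{S\setminus\Gamma}\|_1$. The sets $S\setminus\Gamma$ and $\Gamma\setminus S$ have equal size, so $b\le\|w_{\Gamma\setminus S}\|_1=\|v_{\Gamma\setminus S}\|_1$. Hence

$$
\sigma=b+\zeta,\qquad \sigma_*\le a+b,\qquad a^2+b^2\le k_*\|v_{U^c}\|^2. \tag{9}
$$

This gives the first claim of (a).

Let $m=2k-k_*\ge k$. Draw $m$ independent vectors, each equal to $\zeta\operatorname{sign}(w_j)\mathbf e_j$ with probability $|w_j|/\zeta$ for $j\in U$. Let $w'$ be $w_{U^c}$ plus their average, with $w'=w$ if $\zeta=0$. Then $\mathbb Ew'=w$ and $|S\cup\operatorname{supp}w'|\le2k+k_*$. The smoothness of $\varphi$ and a variance computation give

$$
\mathbb EF(w')\le F(w)+\frac{L\zeta^2}{2m},\qquad
\mathbb E\|w'-w_*\|^2=\|v\|^2+\frac{\zeta^2-\|v_U\|^2}m\ge\|v\|^2. \tag{10}
$$

Apply Assumption 1 from $w_*$ to $w'$ and take expectations:

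$$
D^2-\lambda\sigma^2+\frac{L\zeta^2}m\ge\mu\|v\|^2+\frac\mu m\big(\zeta^2-\|v_U\|^2\big). \tag{11}
$$

Since $L\zeta^2/m\le\lambda\sigma^2$, this completes (a).

For (b), let $\bar k=\lceil k/\kappa\rceil$, so that $\bar k\ge k_*/2$ and $\lambda\bar k\ge\mu$. The entries of $g_*$ outside its $\bar k$ largest have magnitude at most $\|\mathcal H_{\bar k}(g_*)\|/\sqrt{\bar k}$. Also $\|v\|_1\le\sqrt{2k_*}\|v\|+\sigma$. Therefore

$$
|\langle g_*,v\rangle|\le\|\mathcal H_{\bar k}(g_*)\|\Big(\|v\|+\frac{\|v\|_1}{\sqrt{\bar k}}\Big)\le\|\mathcal H_{\bar k}(g_*)\|\Big(3\|v\|+\frac\sigma{\sqrt{\bar k}}\Big)\le\gamma D .
$$

For (c), note that $q\le1$ implies $(L-\mu)/m\le\lambda/2$. So (11) gives $D^2\ge\mu\|v_{U^c}\|^2-\frac\lambda2\zeta^2+\lambda\sigma^2$. By (9),

$$
\frac{k_*}\mu D^2\ge a^2+b^2-q(\sigma-b)^2+2q\sigma^2=a^2+(1-q)b^2+2q\sigma b+q\sigma^2 .
$$

Let $\chi=\sqrt{q(2-q)}$, so that $q\le\chi\le\sqrt{35/36}\le71/72$. By the AM–GM inequality,

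$$
2q\sigma a\le\chi a^2+\frac{q^2\sigma^2}\chi,\qquad
2q(1-\chi)\sigma b\le(1-q)\Big(\chi b^2+\frac{q^2\sigma^2}\chi\Big).
$$

Add these inequalities, add $2q\chi\sigma b$ to both sides, and use $q^2(2-q)/\chi=q\chi$. This yields $2q\sigma(a+b)\le\chi k_*D^2/\mu$. Since $2q=\lambda k_*/\mu$ and $\sigma_*\le a+b$, (c) follows. ∎

Set $F_\circ=F(w_*)$ if (i) holds, and $F_\circ=F(w_*)+(144\gamma)^2$ otherwise. Define

$$
\Delta=G(w)-F_\circ,\qquad M^2=\max\{\Delta,\ \lambda\sigma^2,\ \mu\|v\|^2\}.
$$

**Lemma 2.** *If $\Delta>0$ and $0<\theta\le1/144$, then*

$$
\mathcal D(\theta):=\frac{F(w-\theta v)-F(w)}\theta+\lambda\sigma(\sigma_*-\sigma)\le-\frac{M^2}{288}.
$$

*Proof.* Suppose (i) holds. By convexity, $\mathcal D(\theta)\le\mathcal D(1/2)$. Now $m\ge3k/2$, so Jensen's inequality, Assumption 1 and (10) give

$$
2F\Big(\frac{w+w_*}2\Big)\le2\,\mathbb EF\Big(\frac{w'+w_*}2\Big)\le F(w)+\frac\lambda3\sigma^2+F(w_*)-\frac\mu4\|v\|^2 .
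$$

Thus $\mathcal D(1/2)\le-\Delta-\frac\lambda6\sigma^2-\frac\mu4\|v\|^2+\lambda\sigma\sigma_*$. By Lemma 1(a) and $\lambda k_*/\mu\le1/18$,

$$
\lambda\sigma\sigma_*\le\tfrac13\sqrt\lambda\,\sigma\cdot\sqrt\mu\,\|v\|\le\tfrac18\lambda\sigma^2+\tfrac29\mu\|v\|^2 .
$$

Hence $\mathcal D(1/2)\le-M^2/36$.

Otherwise (ii) holds, and $D^2=\|Av\|^2+\lambda\sigma^2$. By (8) and Lemma 1(b), $0<\Delta\le\gamma D+D^2/2-(144\gamma)^2$. This forces $D\ge144\gamma$. Consequently $\Delta\le D^2$ and $M\le D$. Expanding the square and using Lemma 1,

$$
\mathcal D(\theta)=-\langle g_*,v\rangle-D^2+\lambda\sigma\sigma_*+\frac\theta2\|Av\|^2\le\Big(\frac1{144}-\frac1{72}+\frac1{288}\Big)D^2\le-\frac{M^2}{288}.\qquad∎
$$

The next lemma adapts the sampling argument of [13]. It allows a smooth convex term and puts no bound on the linear term $c$.

**Lemma 3.** *Suppose some probability vector $p$ has $\Psi(p)\le-1$ and $\mathrm{KL}(p\|\pi)\le\log(8d/k_*)$. Then Algorithm 2 returns $\hat p$ with $\Psi(\hat p)\le-1/16$ with probability at least $0.9$.*

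*Proof.* The time $\tau$ is a bounded stopping time. For $t\le\tau$ we have $\|h_t\|\le1$ and $z_t=(T+t)^{-1}\sum_{t'\le t}B_{l_{t'}}$. In particular $\|z_t\|\le\sqrt k$ and $z_\tau=B\bar p$.

*The smooth term.* Smoothness and then convexity give

$$
\begin{aligned}
(T+t)\phi(z_t)&\le(T+t)\phi(z_{t-1})+\langle h_t,B_{l_t}-z_{t-1}\rangle+2k/T\\
&\le(T+t-1)\phi(z_{t-1})+\phi(Bp)+\langle h_t,B_{l_t}-Bp\rangle+2k/T .
\end{aligned}
$$

Summing over $t\le\tau$,

$$
(T+\tau)\phi(B\bar p)\le\tau\phi(Bp)+\sum_{t\le\tau}\langle h_t,B_{l_t}-Bp\rangle+2k. \tag{12}
$$

*The linear term.* Exponentials and squares of vectors are taken entrywise. Let $W_t=\langle\pi,e^{-(tc+\Xi_t)/K}\rangle$, so that $W_0=1$. Since $e^{-x}\le1-x+x^2$ for $|x|\le1$,

$$
\frac{W_t}{W_{t-1}}=\frac{\langle p_t,e^{-\xi_t/K}\rangle}{\langle p_t,e^{c/K}\rangle}\le\frac{\exp\big(-\langle p_t,\xi_t\rangle/K+\langle p_t,\xi_t^2\rangle/K^2\big)}{\langle p_t,e^{c/K}\rangle}.
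$$

Jensen's inequality gives $\log W_\tau\ge-\langle p,\tau c+\Xi_\tau\rangle/K-\mathrm{KL}(p\|\pi)$. Put $\Lambda=\prod_{t\le\tau}\big(e^{c_{l_t}/K}/\langle p_t,e^{c/K}\rangle\big)$. The two bounds on $W_\tau$ yield

$$
\sum_{t\le\tau}c_{l_t}\le\tau\langle c,p\rangle-\sum_{t\le\tau}\langle\xi_t,p_t-p\rangle+K\,\mathrm{KL}(p\|\pi)+K\log\Lambda+\frac1K\sum_{t\le\tau}\langle p_t,\xi_t^2\rangle. \tag{13}
$$

*The error.* Let $X_t=\langle h_t,B_{l_t}-Bp\rangle-\langle\xi_t,p_t-p\rangle$. Adding (12) and (13) gives $(T+\tau)\Psi(\bar p)\le-\tau+\mathcal E$, where

$$
\mathcal E=2k+K\,\mathrm{KL}(p\|\pi)+K(\log\Lambda)_++\frac1K\sum_{t\le\tau}\langle p_t,\xi_t^2\rangle+\Big|\sum_{t\le\tau}X_t\Big| .
$$

The variable $\Lambda$ is a stopped positive martingale of mean one, so $\mathbb E(\log\Lambda)_+\le1$. Let $\mathbb E_t$ denote expectation given the iterations before $t$, on the event $t\le\tau$. By (2), $\mathbb E_t\xi_{t,l}^2\le k$. Clipping changes a number $x$ by at most $x^2/(4K)$, so $\|\mathbb E_t\xi_t-B^\top h_t\|_\infty\le k/(4K)$. Since $\|p_t-p\|_1\le2$, it follows that

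$$
|\mathbb E_tX_t|\le\frac k{2K},\qquad(\mathbb E_tX_t^2)^{1/2}\le2\sqrt k+2\sqrt k .
$$

Orthogonality of martingale differences now gives

$$
\mathbb E\mathcal E\le2k+K\log\frac{8ed}{k_*}+\frac{Tk}K+\frac{Tk}{2K}+4\sqrt{kT}\le2k+\frac{9T}{800}\le\frac T{80}.
$$

Here we used $T\ge800^2k$, which follows from $d\ge3k_*$. By Markov's inequality, $\mathcal E\le T/8$ with probability at least $0.9$.

*The halving.* Work on this event. If $\tau=T$, then $\Psi(\bar p)\le-7/16$. If $\tau<T$, then $\Psi(\bar p)\le1/8$ and $\|\nabla\phi(B\bar p)\|>1$. A convex function with $1$-Lipschitz gradient satisfies

$$\phi\Big(\frac{z+z'}2\Big)\le\frac{\phi(z)+\phi(z')}2-\frac18\|\nabla\phi(z)-\nabla\phi(z')\|^2$$

by [19, Theorem 2.1.5]. Taking $z'=0$ gives $\Psi(p'/2)\le\frac12\Psi(p')-\frac18\|\nabla\phi(Bp')\|^2$ for every $p'$. In both cases, $\Psi(\bar p/2)\le-1/16$. Each further halving starts from a point where the gradient norm exceeds $1$, so it preserves this bound. ∎

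**Lemma 4.** *Given the stages before $t$, we have $\|g_t-\nabla F(w_t)\|_\infty\le\sqrt\lambda\,\delta_t/16$ with probability at least $0.9$.*

*Proof.* Assume $i=t-t_0\ge1$, since otherwise $g_t$ is exact. The return rule of Algorithm 2 ensures $\|\nabla\varphi(Aw_{t'+1})-\nabla\varphi(Aw_{t'})\|\le\delta_{t'}$ at every stage $t'$. Consecutive radii differ by a factor $\sqrt2$, so the vector $h$ in Step 1 has $\|h\|\le4\cdot2^{i/2}\delta_t$.

By (2), each average has mean $\nabla F(w_t)-g_{t_0}$, and each of its coordinates has variance at most $2^{-10}\lambda\delta_t^2$. By Chebyshev's inequality, a coordinate errs by more than $\sqrt\lambda\,\delta_t/16$ with probability at most $1/4$. By Hoeffding's inequality, the median does so with probability at most $1/(10d)$. A union bound over the coordinates finishes the proof. ∎

**Lemma 5.** *Let $c_0=1/1728$ and $\Delta_t=G(w_t)-F_\circ$. If $\delta_t^2\le c_0^2\Delta_t$, then stage $t$ accepts with conditional probability at least $0.8$.*

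*Proof.* Drop the index $t$ and fix a value of $g$ satisfying the bound of Lemma 4. The last term of (3) then has absolute value at most $\delta^2\|p\|_1/16$.

Let $\theta=\delta/(5M)\le c_0/5$ and $x=w_*-w_\Gamma$. The vector $x$ is $2k_*$-sparse. Also $\|x\|\le2\|v\|\le2M/\sqrt\mu$, because $w_\Gamma$ is a best $k_*$-sparse approximation of $w$. Define $p$ as follows.

- The move $\operatorname{sign}(x_j)R\mathbf e_j$ gets weight $\theta|x_j|/R$. These weights sum to at most $\frac25\sqrt{4q}\le\frac45$. Their squares sum to at most $4\lambda/(25\mu)\le1/k_*$.
- The shrink move gets weight $\theta\max\{1,\sigma/R\}\le\frac15$.
- The zero move gets the remaining weight.

Then $u(p)=-\theta v$ and $\eta(p)=\theta(\sigma_*-\sigma)$. By Jensen's inequality,

$$
\mathrm{KL}(p\|\pi)\le\log\sum_l\frac{p_l^2}{\pi_l}\le\log\Big(\frac{4d}{k_*}+4\Big)\le\log\frac{8d}{k_*}.
$$

By (3) and Lemma 2, $\Psi(p)\le-M/(1440\delta)+1/16\le-1$. So Lemma 3 gives $\Psi(\hat p)\le-1/16$ with probability at least $0.9$.

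We have $\hat p\ge0$ and $\|\hat p\|_1\le1/4$. Hence $|\eta(\hat p)|\le R/4$ and

$$\sigma(w+u(\hat p))\le\|(w+u(\hat p))_{\Gamma^c}\|_1\le\sigma+\eta(\hat p).$$

Using (3) again,

$$
G(w+u(\hat p))-G(w)\le\delta^2\Psi(\hat p)+\frac{\delta^2}{64}+\frac\lambda2\eta(\hat p)^2\le\Big(-\frac1{16}+\frac1{64}+\frac1{32}\Big)\delta^2=-\frac{\delta^2}{64}.
$$

The stage therefore accepts with probability at least $0.9^2>0.8$. ∎

**Lemma 6.** *Under (i), each trial of $\mathrm{Round}(w)$ succeeds with probability at least $1/3$.*

*Proof.* Put $Z_l=Z(y_l)$. Then $w_{\Gamma^c}=\frac1{2k}\sum_{l=1}^{2k}\mathbb EZ_l$. The function $y\mapsto\langle\nabla F(w),Z(y)\rangle$ is nondecreasing, so $\langle\nabla F(w),Z_{l-1}-\mathbb EZ_l\rangle\le0$ for every outcome. Summing over $l$ gives $\langle\nabla F(w),\tilde w-w\rangle\le0$. Thus $F(\tilde w)\le F(w)+\frac12\|A(\tilde w-w)\|^2$. Moreover,

$$
2k(\tilde w-w)=\sum_{l=1}^{2k-1}(Z_l-\mathbb EZ_l)+(Z_0-\mathbb EZ_{2k}),\qquad\|AZ_l\|^2\le L\sigma^2 .
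$$

By independence, $\mathbb E\|A(\tilde w-w)\|^2\le\frac{2k+3}{4k^2}L\sigma^2\le\frac23\lambda\sigma^2$. Markov's inequality completes the proof. ∎

*Proof of Theorem 1.* The sequence $\Delta_t$ is nonincreasing. While it is positive, put

$$V_t=\Delta_t+\delta_t^2/128,\qquad Y_t=\Delta_t^2/\delta_t^2 .$$

Once $\Delta_t\le0$, put $V_t=Y_t=0$. Let $\mathbb E_t$ now condition on the stages before $t$, and suppose $\Delta_t>0$.

Both outcomes of Step 3 give $V_{t+1}\le V_t-\delta_t^2/256$. If $\delta_t^2\le c_0^2\Delta_t$, Lemma 5 gives $\mathbb E_tY_{t+1}\le(0.8\cdot\frac12+0.2\cdot2)Y_t=0.8Y_t$. Otherwise $Y_t\le\delta_t^2/c_0^4$, and $Y_{t+1}\le2Y_t\le0.8Y_t+1.2\,\delta_t^2/c_0^4$.

Let $\alpha=c_0^4/1000$ and $\Phi_t=V_t+\alpha Y_t$. Since $\Delta_t\le(\delta_t^2+Y_t)/2$, we have $\Phi_t\le\delta_t^2+Y_t$. In both cases,

$$
\mathbb E_t\Phi_{t+1}\le\Phi_t-\Big(\frac1{256}-\frac{1.2}{1000}\Big)\delta_t^2-\frac\alpha5Y_t\le\Big(1-\frac\alpha5\Big)\Phi_t .
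$$

Put $\omega=1-\alpha/5$. Since $F_\circ\ge0$, we have $\Phi_0\le2F(0)$. Therefore

$$
\mathbb E(\Delta_t)_+\le\mathbb E\Phi_t\le2\,\omega^tF(0). \tag{14}
$$

Under (i), the rounding terminates almost surely by Lemma 6, and $F(\tilde w_t)\le G(w_t)$. So (14) gives (5).

Under either hypothesis, (8) and Lemma 1(b) at $w_t$ give $D^2/2-\gamma D\le(\Delta_t)_++(144\gamma)^2$. Hence $D\le\sqrt{2(\Delta_t)_+}+205\gamma$. By Lemma 1(a), $\|\hat w_t-w_*\|\le2\|w_t-w_*\|\le2D/\sqrt\mu$. Taking expectations and using (14) proves (4). ∎

### C. Proof of Theorem 2 and Corollary 1

The next lemma uses the packing argument behind measurement lower bounds in compressed sensing [20]. Random signs let us use the column norms in place of an upper restricted eigenvalue.

**Lemma 7.** *Under Assumption 1, $s\le n+1$ and $s\log(ed/s)\le CN\log(2\kappa)$.*

*Proof.* Any $s$ columns of $A$ are linearly independent, so $s\le n+1$. Also $s\log(ed/s)\le d$. It remains to prove the bound with $n$ in place of $N$.

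Let $m=\lfloor s/2\rfloor\ge s/3$ and $Q=\lfloor d/m\rfloor\ge\max\{2,d/s\}$. Take $m$ disjoint groups of $Q$ coordinates. Consider the $(2Q)^m$ vectors that have one entry $\pm1$ in each group and zeros elsewhere. The average of $\|Ax\|^2$ over them is at most $Lm$, so at least half satisfy $\|Ax\|^2\le2Lm$.

At most $2^m(2Q)^{m/2}$ of the vectors differ from a given one in fewer than $m/2$ groups. Greedy selection therefore yields at least $\frac12(Q/2)^{m/2}$ vectors with $\|Ax\|^2\le2Lm$ and pairwise squared distances at least $m$. Their differences are $s$-sparse, so their images under $A$ are $\sqrt{\mu m}$-separated. Comparing volumes in $\mathbb R^{n+1}$,

$$
\tfrac12(Q/2)^{m/2}\le\big(1+\sqrt{8\kappa}\big)^{n+1}.
$$

Hence $s\log(ed/s)\le s\log(2e)+s\log(Q/2)\le Cn\log(2\kappa)$. ∎

*Proof of Theorem 2.* Forming $A$ and $L$ costs $O(nd)$. We maintain the vector $Aw_t$. Finding $\Gamma$ by linear-time selection, and computing $c$ and $Aw_{\Gamma^c}=Aw-Aw_\Gamma$, costs $O(d+nk_*)$. After that, each entry of $B$ is available in constant time, so an inner iteration costs $O(n+d)$.

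There are $O(\log(2k))$ halvings, because $\|\nabla\phi(z)\|\le\|z\|$ and $\|z_\tau\|\le\sqrt k$. The vector $Au(\hat p)=\delta B\hat p$ is a multiple of $z_\tau$, so Step 3 costs $O(n+d)$. Steps 2 and 3 thus cost $O((n+d)k\log(ed/k_*))$ per stage.

In each period of $J$ stages, Step 1 computes one full gradient. If $J\ge2$, it also makes $O(2^Jk\log d)=O(N)$ calls to Row, each of cost $O(n+d)$. Since $N(n+d)\le2nd$, Step 1 costs $O(nd)$ per period.

Rounding needs one gradient, one sort and at most three trials in expectation. The sort costs $O(d\log d)=O(dk\log(ed/k_*))$, and the rest costs $O(nd)$. The total is $O(nd(1+tP))$.

For (6), Lemma 7 and $\kappa\le2k/k_*\le s/k_*$ give

$$
k\log\frac{ed}{k_*}=\frac ks\Big(s\log\frac{ed}s+s\log\frac s{k_*}\Big)\le C\,\frac ks\,N\log\frac s{k_*}.
$$

The function $(\log x)/x$ decreases for $x\ge3$, so $\frac ks\log\frac s{k_*}\le\log\frac{3k}{k_*}$. Finally, if $x=N/(k\log d)\ge1$, then $P\le1/J+C/x=O(1/\log(2x))$. ∎

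*Proof of Corollary 1.* For (a) and (b), let $w_*$ solve (1) and take the least $t$ with $2\omega^t\le\varepsilon\beta$. Apply Markov's inequality to (5), and then use (6).

For (c), we have $k_0\ge\max\{1,\rho(\rho-1)\}k_*\ge\frac35\rho k_*$. So $k\le k_0$, and both Assumption 1 and hypothesis (ii) hold. Next, $s\ge(2\rho^2-2\rho+1)k_*\ge\rho^2k_*$ and $k\le2\rho k_*$. Thus $k/s\le2\sqrt{k_*/s}$, and (6) gives $P=O(1)$. Finally, $\lceil k/\kappa\rceil\le2k_*$ and $\|\mathcal H_{2k_*}(g_*)\|\le\sqrt2\,\|\mathcal H_{k_*}(g_*)\|$, so (4) gives the stated bound. ∎

### D. Proof of Theorem 3

Choose $\epsilon_0>0$ with $2\epsilon_0^2/n_-=\mu/9$. The family consists of the $2n_-d$ data sets obtained by adding $\pm\epsilon_0$ to feature $j$ of one negative example $i$.

This changes only column $j$ of $A$, by a vector of squared norm $2\epsilon_0^2/n_-=\mu/9$. The new objective $F'$ therefore has RSC constant at least $4\mu/9$ and squared column norms at most $16L/9$. Its ratio is at most $4\kappa$.

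We have $F'(0)=1$ and $\nabla F'(0)=\pm(2\epsilon_0/n_-)\mathbf e_j$. Minimizing along $\mathbf e_j$ gives

$$
\min_{\|w\|_0\le k_*}F'(w)\le1-\frac{4\epsilon_0^2/n_-^2}{2\cdot16L/9}=1-\frac1{16\kappa n_-}.
$$

Since $n_-<n$, a successful output has $F'(w)<1$. By convexity $\langle\nabla F'(0),w\rangle<0$. So no output succeeds for both signs of the same perturbation.

Fix the algorithm's random choices, and run it on the unperturbed data for at most $Q$ reads. If it does not read entry $(i,j)$, it behaves identically on the two perturbations of that entry and fails on at least one. Its success probability on a uniformly random member is thus at most $\frac12+\frac Q{2n_-d}$. This forces $Q\ge n_-d/2\ge nd/4$. ∎

### E. Proof of Theorem 4

We use two standard bounds.

- The least singular value of an $m\times s$ standard Gaussian matrix is below $\sqrt m-\sqrt s-x$ with probability at most $e^{-x^2/2}$ [21].
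- $\Pr(\chi_m^2\ge m+2\sqrt{mx}+2x)\le e^{-x}$ [22]. In particular, $\Pr(\chi^2_m\ge5m)\le e^{-m}$.

Fix a set $S$ of $s$ coordinates. The Gram matrix of the centered negative examples on $S$ is distributed as $\Sigma_{SS}^{1/2}W^\top W\Sigma_{SS}^{1/2}$, where $W$ is an $(n_--1)\times s$ standard Gaussian matrix. Take $x=\sqrt{n_-}/5$. For large $C$, we get $W^\top W\succeq\frac{n_-}2I$ except with probability $e^{-n/100}$. There are at most $(ed/s)^s\le e^{n/200}$ sets $S$. So, except with probability $e^{-n/200}$, the negative rows alone give $\|Av\|^2\ge\nu\|v\|^2$ for all $s$-sparse $v$.

Let $\tilde x_i$ be $x_i$ minus its population mean. Then

$$
\|A\mathbf e_j\|^2=\frac2{n_+n_-}\sum_{i,i'}(x_{ij}-x_{i'j})^2\le6\Big(1+\frac1{n_+}\sum_{i\text{ positive}}\tilde x_{ij}^2+\frac1{n_-}\sum_{i'\text{ negative}}\tilde x_{i'j}^2\Big).
$$

By the chi-square bound, this is at most $66$ for all $j$, except with probability $2de^{-n_+}$. ∎

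Centering each class sets the last row of $A$ to zero and leaves the other rows unchanged. Both bounds above survive this, so centered Gaussian samples provide base data sets for Theorem 3.
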